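# Exactly Safe Policy Transfer from Finitely Many Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained policy transfer re-weights source policies using values estimated from rollouts. We ask whether a fixed number of rollouts can raise the expected reward while lowering no expected utility in any environment. For $K$ constraints, this is possible if and only if there are at least $K+2$ candidate policies and at least $2K+1$ rollouts. With one constraint, three rollouts suffice and two do not. We then determine the best safe gain at every budget $n$, up to a factor independent of $n$ and of the policies' values. It equals a penalized dual value times $\prod_k\min\{1,n\sigma_k^2\}$, where the $\sigma_k$ are the singular values of the centered value matrix. A single rule attains this rate on all instances with nondegenerate noise. A polynomial budget recovers almost all of the available gain. These rules also yield a constrained generalized policy improvement theorem with no estimation error term.

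## I. Introduction

Transfer lets a reinforcement learning agent reuse policies from earlier tasks. With successor features [2], trajectories of those policies can be re-evaluated under a new reward. Feng, Zhang, Bi and Soh [1] extend this approach to Constrained Markov Decision Processes (CMDPs) [3]. They optimize over mixtures of source policies whose values are estimated from rollouts, and they repeat the estimation as the agent moves. Their estimate of the dual variable is consistent as the number of rollouts tends to infinity [1, Prop. 3]. At a finite sample size, however, the optimizer can favor a source whose safety was overestimated.

In this paper we ask how many rollouts it takes for transfer to be *exactly* safe. A CMDP constraint is an expectation over all of the agent's randomness. An agent that draws rollouts, re-weights its sources and then acts is therefore a randomized policy, and it is either feasible or infeasible. We require it to be feasible in every environment in which its starting mixture is feasible, even when that mixture has no slack.

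Existing finite-sample guarantees allow a failure probability, and usually also a tolerance or a Slater margin [4]–[6]. Our safety guarantee needs none of these. The paper makes three contributions:

- A generalized policy improvement (GPI) theorem that holds for every constraint separately and has no error term (Proposition 1).
- The exact thresholds for safe improvement: $2K+1$ rollouts and $K+2$ candidates (Proposition 2).
- Matching upper and lower bounds on the safe gain, instance by instance and at every budget (Proposition 3), together with a near-optimal rule of polynomial cost (Proposition 4).

## II. Preliminaries

**CMDPs and successor features.** The target task has finitely many actions, a discount factor $\gamma$, a reward $r$ and utilities $c_1,\dots,c_K$. Put $m=K+1$ and $f=(r,c_1,\dots,c_K)\in[0,1]^m$, with coordinates numbered $0,\dots,K$. We use normalized vector values $V^\pi(s)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tf_t$, and likewise $Q^\pi(s,a)$. A policy is *feasible* if $V_k^\pi(s_0)\ge\tau_k$ for all $k\ge1$.

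In [1], $f$ is linear in features shared by all tasks. A recorded source trajectory, combined with the target's weights, thus gives an unbiased sample in $[0,1]^m$ of that source's value. We call such a sample a *rollout*.

**Instances.** There are $N$ candidates, for example the source policies. An *instance* is a tuple $P=(P_1,\dots,P_N)$ of rollout distributions on $[0,1]^m$. Every instance occurs in some CMDP: let candidate $i$ lead to an absorbing state whose signal is drawn from $P_i$.

Let $V$ be the $m\times N$ matrix of means, with rows $V_k$ and columns $v_i$. Put
$$C=I-\mathbf 1\mathbf 1^\top/N,\qquad Y=VC,$$
and let $\sigma_0^2\ge\dots\ge\sigma_K^2$ be the eigenvalues of $YY^\top$. The instance is *degenerate* if $\sigma_K=0$. This means that some nonzero linear combination of reward and utilities has the same value for all candidates.

**Safe rules.** We are given an *incumbent* mixture $\alpha$ with $\alpha_*=\min_i\alpha_i>0$. A *rule with budget $n$* requests at most $n$ independent rollouts, possibly adaptively and at random, and returns a mixture $\hat\beta$. Its *gain* is
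$$G=V(\mathbb E\hat\beta-\alpha)\in\mathbb R^m .$$
The rule is *safe* if $G\ge0$ coordinatewise on every instance. If $\alpha$ is feasible, then running a safe rule and following a candidate drawn from $\hat\beta$ is a feasible policy.

The condition $\alpha_*>0$ loses nothing, because a safe rule can never leave the support of $\alpha$. Indeed, any $P$ is a component, of weight $1/8$, of a mixture instance whose values are $1/2$ on the support and $1/4$ off it. On that instance safety forbids outside weight almost surely. By absolute continuity the same holds under $P$.

## III. Exactly safe transfer for CMDPs

All proofs are in the Appendix.

### A. Policy improvement without an error term

Safe rules can be applied repeatedly along a trajectory. Let the sources $\pi_i$ be stationary, and let the agent hold a distribution $b_t$ over them. At state $s_t$ it does the following.

1. Take as candidates the pairs $(i,a)$ with $\alpha(i,a):=b_t(i)\pi_i(a|s_t)>0$. A rollout of $(i,a)$ plays $a$ at $s_t$ and then follows $\pi_i$.
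2. Obtain $\hat\beta$ from a safe rule with fresh rollouts, or keep $\hat\beta=\alpha$.
3. Draw $a_t$ from the action marginal of $\hat\beta$, and set $b_{t+1}=\hat\beta(\cdot\,|\,a_t)$.

**Proposition 1.** *Let $G^{(t)}\ge0$ be the gain at time $t$, conditional on the past. The resulting policy $\pi$ satisfies*
$$V^\pi(s_0)=\sum_ib_0(i)V^{\pi_i}(s_0)+\mathbb E\sum_{t\ge0}\gamma^tG^{(t)}.$$

Thus $\pi$ is feasible whenever the initial mixture is, at any re-estimation frequency. By comparison, the bound in [1, Prop. 1] concerns a Lagrangian value, and it multiplies the estimation error by $1/(1-\gamma)$. It remains to find safe rules that gain something.

### B. The minimal number of rollouts

> **Algorithm 1: Safe transfer with $2K+1$ rollouts**
>
> 1. Choose a uniformly random set $S$ of $K+2$ candidates.
> 2. Choose two independent uniform orderings $(i_0,\dots,i_{K+1})$ and $(j_0,\dots,j_{K+1})$ of $S$. Let $\chi=\pm1$ be the sign of the permutation between them.
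> 3. For $k=0,\dots,K$, roll out $i_k$ and record coordinate $k$.
> 4. For $k=1,\dots,K$, roll out $j_k$ and record coordinate $k$.
> 5. Let $Z$ be the product of the recorded numbers. Return $\hat\beta=\alpha+\alpha_*\chi Z\,(e_{j_0}-e_{j_{K+1}})$.

**Proposition 2.**

*(a) If $N\ge K+2$, then on every instance Algorithm 1 has $G_1=\dots=G_K=0$ and*
$$G_0=\frac{2N\alpha_*}{\binom N{K+2}\,((K+2)!)^2}\,\det(YY^\top).$$

*(b) Every safe rule with budget at most $2K$ has $G=0$ on every instance.*

*(c) Every safe rule, whatever its budget, has $G=0$ on every degenerate instance. If $N\le K+1$, this covers all instances.*

Algorithm 1 therefore improves strictly on every instance on which any safe rule does, and it uses the fewest rollouts possible. Parts (b) and (c) persist if the rule is told the incumbent's value $V\alpha\in(0,1)^m$ and only instances with that value are considered.

### C. The optimal gain at every budget

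The gain of Algorithm 1 is small. To describe what larger budgets achieve, define
$$\Gamma_n(V)=\min_{\lambda\ge0,\ \lambda_0=1}\Big\{\max_i\lambda^\top(v_i-V\alpha)+\frac{\|\lambda\|_1}{\sqrt n}\Big\}.\tag{1}$$
This is the dual problem of [1] over the candidates, with the incumbent's values as thresholds and a penalty on the multipliers.

**Proposition 3.** *Let $N\ge K+2$ and $n\ge2K+1$.*

*(a) There is a safe rule with budget $n$ such that, on every instance,*
$$G_0\ \ge\ c_N\,\alpha_*\,\Gamma_n(V)\prod_{k=0}^K\min\{1,n\sigma_k^2\},$$
*where $c_N>0$ depends only on $N$.*

*(b) If each $P_i$ has covariance at least $\nu I$ with $\nu>0$, then every safe rule with budget $n$ has*
$$G_0\ \le\ \frac{15}{\alpha_*}\,\Gamma_n(V)\prod_{k=0}^K\min\{1,n\sigma_k^2/\nu\}.$$

Part (b) applies even to a safe rule designed for the instance at hand. For fixed $N$, $\alpha$ and $\nu$, the rule in (a) is thus within a constant factor of every safe rule, on all such instances at once. Each singular value below the noise level $n^{-1/2}$ costs its own factor $n\sigma_k^2$.

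Our constant $c_N$ deteriorates quickly with the dimension. When all singular values are well above the noise level, this loss can be removed at polynomial cost. Let
$$g^\star=\max\{V_0(\beta-\alpha):\ \beta\text{ a mixture},\ V\beta\ge V\alpha\}.$$

**Proposition 4.** *Let $N\ge K+2$ and $\varepsilon,\sigma\in(0,1)$. There is a budget*
$$n=O\!\left(\frac{m^4N^2\log(N/\varepsilon)}{(\varepsilon\sigma\alpha_*)^2}\right)$$
*with the following properties.*

*(a) Some safe rule with budget $n$ has $G_0\ge(1-\varepsilon)g^\star$ whenever $\sigma_K\ge\sigma$.*

*(b) Given thresholds $\tau$, some rule with budget $n$ has $\mathbb E\hat\beta$ feasible and $G_0\ge0$ whenever $\alpha$ is feasible. If also $\sigma_K\ge\sigma$, then*
$$G_0\ge(1-\varepsilon)\max\{V_0(\beta-\alpha):\ \beta\text{ a feasible mixture}\}.$$

Part (b) spends the incumbent's slack. It solves the mixture problem of [1] near-optimally and with exact feasibility. A wrong guess of $\sigma$ can reduce the gain but cannot cause a violation.

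**Algorithm and practical use.** The rules for large budgets have two stages. A pilot sample and a linear program give a step $d$ and a predicted gain $g\ge0$. The corrected step
$$d+Y^\top(YY^\top)^{-1}(g-Vd)$$
would have true gain exactly $g$. Multiplying it by $\det(YY^\top)\ge0$ keeps the gain nonnegative and makes the step a polynomial in $V$, which can be estimated without bias.

That estimate may leave the simplex, and clipping it would introduce bias. Lemma 2 in the Appendix confines it at the price of one more nonnegative scalar factor.

All gains average over the rollouts. Fresh rollouts make each episode's policy feasible conditional on the past. If one batch is reused, the guarantee holds on average over that batch.

## IV. Related work

**Safe policy improvement.** High-confidence methods outperform a baseline with probability $1-\delta$ [4]. The closest formulation to ours is that of Satija et al. [5], who compare with a baseline in each objective and bound each loss with probability $1-\delta$. Vaswani et al. [6] obtain strict feasibility with probability $1-\delta$, at a cost proportional to the inverse square of the Slater margin. These results concern the policy conditional on the data, and [6] competes with all policies. Ours concern the whole randomized procedure and compete with mixtures of candidates.

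**Rules that improve in every environment.** For $K=0$, safe rules are essentially the absolutely expedient rules of learning automata and economics [7], [8]. In that case Algorithm 1 is a form of the classical reward-inaction update. For $N=2$ and $K=1$, Proposition 2(c) parallels Lehmann's theorem that there is no nontrivial unbiased test of whether two normal means are both positive [9]. Our use of analytic continuation is in the same spirit. We know of no earlier version of the $2K+1$ threshold or of Proposition 3.

**Bias and its removal.** Common descent directions computed from noisy gradients are biased, which is usually addressed with growing batches or tracking [10]. The link between unbiased estimation and polynomials goes back to Halmos [11]. Dereziński and Mahoney [12] use determinants and adjugates to remove the bias of matrix inversion, and we borrow that idea. Bernoulli factories [13] achieve exactness for non-polynomial functions with an unbounded number of samples, which lies outside our model.

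## V. Examples

Take $K=1$, $N=3$, a uniform incumbent and $n\ge3$. Rewards and utilities are independent Bernoulli variables with the means below, where $0\le s\le1/4$. We may take $\nu=3/16$, so Proposition 3 gives the best safe gain up to absolute constants.

| Instance | Rewards | Utilities | Order of $(\sigma_0,\sigma_1)$ | Order of $\Gamma_n$ | Order of best safe gain |
|---|---|---|---|---|---|
| Aligned | $(\frac14,\frac12,\frac34)$ | $(\frac14,\frac12+s,\frac34)$ | $(1,s)$ | $1$ | $\min\{1,ns^2\}$ |
| Opposed | $(\frac14,\frac12,\frac34)$ | $(\frac34,\frac12+s,\frac14)$ | $(1,s)$ | $s+n^{-1/2}$ | $\min\{s,n^{1/2}s^2\}$ |
| Weak signal | $(\frac12+s,\frac12,\frac12)$ | $(\frac12,\frac12+s,\frac12)$ | $(s,s)$ | $s+n^{-1/2}$ | $\min\{s,n^{3/2}s^4\}$ |

**Is transfer easy when reward and safety agree?** It is not, if safety must be exact. In the aligned instance the third candidate beats the incumbent by a constant in both coordinates. A constant safe gain nevertheless needs order $1/s^2$ rollouts, and at $s=0$ no gain is possible. In particular, the factor $\sigma^{-2}$ in Proposition 4(a) is necessary.

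**Can confidence bounds give exact safety?** They cannot. With enough data, both the plug-in linear program and its pessimistic versions gain on the aligned instance at $s=0$. By Proposition 2(c), each is then unsafe on some other instance.

## VI. Conclusions and Future Work

Exactly safe transfer becomes possible at $2K+1$ rollouts. Beyond that point, the best gain is governed by a penalized dual value and the spectrum of the candidates' values. The bounds in Proposition 3 do not match in their dependence on $N$, $\alpha_*$ and $\nu$, and we have not optimized the polynomial in Proposition 4. Proposition 1 needs rollouts from the current state. Whether a comparable guarantee is possible with bootstrapped successor features remains open.

## Appendix: Proof of theoretical results

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. If the entries of $d$ sum to zero, then $Vd=Yd$.

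### A. Proof of Proposition 1

We use the standard telescoping argument. The incumbent's value at time $t$ is $\Phi_t=\sum_ib_t(i)V^{\pi_i}(s_t)$. Given the past and $\hat\beta$, the Bellman equation shows that $(1-\gamma)f_t+\gamma\Phi_{t+1}$ has mean
$$\sum_{i,a}\hat\beta(i,a)Q^{\pi_i}(s_t,a).$$
Averaging over $\hat\beta$ gives $\Phi_t+G^{(t)}$. Multiply by $\gamma^t$, take expectations and sum over $t$. ∎

### B. Proof of Proposition 2

**Part (a).** The algorithm moves mass at most $\alpha_*$, so $\hat\beta$ is a mixture. For a row vector $x$, let $D_S(x)$ be the determinant with rows $x,V_1,\dots,V_K,\mathbf 1^\top$, restricted to the columns in $S$. The Leibniz formula gives
$$\sum_i\operatorname{sgn}(i)\prod_{k=0}^KV_{k,i_k}=D_S(V_0),\qquad
\sum_j\operatorname{sgn}(j)(x_{j_0}-x_{j_{K+1}})\prod_{k=1}^KV_{k,j_k}=2D_S(x),$$
where the sums run over the orderings of $S$. Since $\chi=\operatorname{sgn}(i)\operatorname{sgn}(j)$ and the rollouts are independent,
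$$\mathbb E[x(\hat\beta-\alpha)\mid S]=\frac{2\alpha_*D_S(V_0)D_S(x)}{((K+2)!)^2}.$$
For $x=V_k$ with $k\ge1$, a repeated row makes this zero. For $x=V_0$, the Cauchy–Binet formula and $Y\mathbf 1=0$ give $\sum_SD_S(V_0)^2=N\det(YY^\top)$. This proves (a).

**A polynomial extension.** Fix an instance $P$ and a safe rule with budget $n$. By adding unused rollouts, assume that it takes exactly $n$. Consider tuples of signed measures of total mass one of the form
$$h_iP_i+\sum_{x\in\{0,1\}^m}q_{ix}\delta_x\qquad(i=1,\dots,N),$$
where each $h_i$ is an affine function. The parameters $(h,q)$ form a finite-dimensional affine space $\mathcal A$. The instance $P$ is the point $h\equiv1$, $q=0$.

The mean step $\Delta=\mathbb E\hat\beta-\alpha$ is a sum, over sequences of requested candidates, of bounded functions integrated against products of $n$ rollout distributions. The same formula defines $\Delta$ as a polynomial of degree at most $n$ on all of $\mathcal A$, with entries summing to zero. The centered mean matrix $Y$ is affine on $\mathcal A$. Hence $G=Y\Delta$ is a polynomial of degree at most $n+1$.

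**Lemma 1.** *$G$ and its derivative vanish at every point of $\mathcal A$ where the rows of $Y$ are linearly dependent.*

*Proof.* Varying $q$ shows that $Y$ ranges over all matrices with zero row sums. Choose affine coordinates $(Y,\omega)$ on $\mathcal A$.

Take each $h_i$ to be a small positive constant, and choose $q>0$ so that all means equal $1/2$. This point has $Y=0$. It has an open neighborhood $\mathcal U$ consisting of true instances, so $G\ge0$ on $\mathcal U$.

Fix $k$, and consider a point of $\mathcal U$ where $Y_k=-\sum_{l\ne k}a_lY_l$ with all $a_l>0$. There $G_k+\sum_{l\ne k}a_lG_l=0$, so $G=0$. Each coordinate of $G$ then has a local minimum at this point, and the derivative vanishes too.

After substituting for $Y_k$, both $G$ and its derivative are polynomials in $(a,(Y_l)_{l\ne k},\omega)$. They vanish on a nonempty open set, hence identically, whatever the signs of the $a_l$. Every matrix with dependent rows has this form for some $k$. ∎

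**Parts (b) and (c).** Lemma 1 at the point $P$ gives (c). For $N\le K+1$, note that $Y$ has rank at most $N-1\le K$.

Now let $P$ be nondegenerate, with singular value decomposition $Y=\sum_k\sigma_k\xi_k\zeta_k^\top$. Take any affine map from $z\in\mathbb R^m$ into $\mathcal A$ that has centered means $\sum_kz_k\xi_k\zeta_k^\top$ and passes through $P$ at $z=(\sigma_k)_k$. Holding $\omega$ fixed gives one such map. By Lemma 1, $G$ and $\partial G/\partial z_k$ vanish on $\{z_k=0\}$. Therefore
$$\text{each coordinate of }G(z)\text{ is divisible by }z_0^2z_1^2\cdots z_K^2.\tag{2}$$
If $n\le2K$, the degree of $G$ is less than $2K+2$, so $G(z)\equiv0$. This proves (b).

If $V\alpha=y\in(0,1)^m$ is prescribed, restrict $\mathcal A$ to that affine subspace and choose the base point with all columns equal to $y$. The rest of the proof is unchanged. ∎

### C. Proof of Proposition 3

**Part (b).** By Proposition 2(c), we may assume that $P$ is nondegenerate. Let $\Sigma_i$ be the covariance of $P_i$, and note that $\nu\le1/4$. Put
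$$E(z)=\sum_k(z_k-\sigma_k)\xi_k\zeta_k^\top,$$
with columns $E_i$. Consider the affine family in $\mathcal A$ given by
$$q=0,\qquad h_i(x)=1+E_i^\top\Sigma_i^{-1}(x-v_i).$$
Its mean matrix is $V+E(z)$, so (2) applies.

Let $R=\sqrt{\nu/n}$ and $J=\{k:\sigma_k<R\}$. For $k\in J$, let $z_k$ range over the complex disc $|z_k|\le R$. For $k\notin J$, fix $z_k=\sigma_k$. Then $\|E(z)\|\le2R$, and
$$\int|h_i|^2\,dP_i=1+E_i^*\Sigma_i^{-1}E_i\le1+4/n .$$
If the rule requests candidate $i_t$ and sees $x_t$ at step $t$, then
$$\Delta(z)=\mathbb E_P\Big[(\hat\beta-\alpha)\prod_{t\le n}h_{i_t}(x_t)\Big].$$
Cauchy–Schwarz and successive conditioning give $\|\Delta(z)\|_1\le2(1+4/n)^{n/2}\le2e^2$.

Let $\lambda$ attain the minimum in (1), and put $y_i=\lambda^\top(v_i-V\alpha)$. Since $\sum_i\alpha_iy_i=0$, we have $\|y\|_\infty\le\max_iy_i/\alpha_*$. Also,
$$\|\lambda^\top E(z)\|_\infty\le2R\|\lambda\|_1\le\|\lambda\|_1/\sqrt n .$$
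Hence the polynomial
$$F(z)=\lambda^\top G(z)=(y^\top+\lambda^\top E(z))\Delta(z)$$
has modulus at most $15\Gamma_n(V)/\alpha_*$ on the polydisc. By (2), $F/\prod_{k\in J}z_k^2$ is a polynomial, so the maximum principle gives
$$F(\sigma_0,\dots,\sigma_K)\le\frac{15\Gamma_n(V)}{\alpha_*}\prod_{k\in J}\frac{\sigma_k^2}{R^2}.$$
Finally, safety at $P$ implies $G_0\le\lambda^\top G=F(\sigma_0,\dots,\sigma_K)$. This proves (b).

For part (a) we need two lemmas. A *sweep* is one rollout of each candidate.

**Lemma 2 (Localization).** *Fix $\hat V\in[0,1]^{m\times N}$, $\rho>0$ and an integer $\ell\ge\rho^{-2}$. From $2m(\ell+1)$ sweeps one can construct a random signed measure $\mu$ on pairs $(X,X')$ of $m\times N$ matrices with the following properties.*

1. *It always has total variation at most $1$ and total mass in $[0,1]$. On its support, $X$ and $X'$ are within $2\rho$ of $\hat V$ entrywise.*
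2. *On every instance there is $w\in[0,1]$ such that $\mathbb E\int\Psi\,d\mu=w\Psi(V,V)$ for every function $\Psi$ that is affine in each of the $2m$ rows separately.*
3. *If $\|V-\hat V\|_{\max}\le\rho/2$, then $w\ge1-4mNe^{-\ell\rho^2/2}$.*

*Proof.* For row $k$, take $\ell+1$ sweeps and let $x_1,\dots,x_{\ell+1}\in[0,1]^N$ be their $k$-th coordinates. Let $\bar x$ be their mean, and $\bar x_{-t}$ the mean without $x_t$. Define
$$H(x)=\min\{1,(2-\|x-\hat V_k\|_\infty/\rho)_+\},$$
$$W=H(\bar x_{-1}),\qquad U=\frac1{\ell+1}\sum_tH(\bar x_{-t})(x_t-\hat V_k).$$
Put $w_k=\mathbb EW$. Since $x_t$ is independent of $\bar x_{-t}$, we have $\mathbb EU=w_k(V_k-\hat V_k)$.

The function $H$ is $\rho^{-1}$-Lipschitz, and $\|\bar x_{-t}-\bar x\|_\infty\le1/\ell$. Therefore
$$\|U\|_\infty\le H(\bar x)\|\bar x-\hat V_k\|_\infty+\frac1{\ell\rho}\le2\rho .$$
Set
$$\mu_k=\tfrac{W+1}2\,\delta_{\hat V_k+U}+\tfrac{W-1}2\,\delta_{\hat V_k-U}.$$
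This measure has total variation at most $1$, mass $W$ and first moment $W\hat V_k+U$. Thus $\mathbb E\int\psi\,d\mu_k=w_k\psi(V_k)$ for every affine $\psi$.

Let $\mu$ be the product of two independent copies of each $\mu_k$, all built from separate sweeps. Integrating one row at a time proves the first two claims, with $w=\prod_kw_k^2$. Under the hypothesis of the third, Hoeffding's inequality gives $w_k\ge1-2Ne^{-\ell\rho^2/2}$, and the claim follows. ∎

Given $d\in\mathbb R^N$ with zero sum, $g\in\mathbb R^m$ and a symmetric positive definite matrix $L$, put $M=XCX'^\top$ and
$$\Psi(X,X')=\det(L)^2\big[\det(M)\,d+CX'^\top\operatorname{adj}(M)(g-Xd)\big].\tag{3}$$

**Lemma 3.** *The entries of $\Psi$ sum to zero. Both $\Psi$ and $\det M$ are affine in each row of $X$ and of $X'$. Moreover,*
$$V\Psi(V,V)=\det(L)^2\det(YY^\top)\,g,\tag{4}$$
*and, with $A=LXC$ and $A'=LX'C$,*
$$\Psi=\det(AA'^\top)\,d+A'^\top\operatorname{adj}(AA'^\top)\,L(g-Xd).\tag{5}$$
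*These statements remain true if each $g_k$ is an affine function of $X_k$, evaluated at $X=V$ in (4).*

*Proof.* The sum is zero because $\mathbf 1^\top d=0$ and $\mathbf 1^\top C=0$. For any $x\in\mathbb R^N$,
$$x^\top CX'^\top\operatorname{adj}(M)(g-Xd)=-\det\begin{pmatrix}M&g-Xd\\x^\top CX'^\top&0\end{pmatrix}.$$
In this matrix, and in $M$, the row $X_k$ enters only row $k$ and the row $X'_k$ enters only column $k$, both affinely. This gives the affine dependence. Equation (4) follows from $M\operatorname{adj}(M)=\det(M)I$. Equation (5) follows from
$$\operatorname{adj}(LML)=\det(L)^2L^{-1}\operatorname{adj}(M)L^{-1}.\qquad∎$$

**The two-stage rule.** Let $\hat V$ be the mean of $\ell$ pilot sweeps, and put $\hat Y=\hat VC$, with singular values $\hat\sigma_k$. Choose $d,g,L$ from the pilot, build $\mu$ from fresh sweeps, and return
$$\hat\beta=\alpha+\eta\int\Psi\,d\mu$$
for a step size $\eta>0$. This uses at most $(2m+1)N(\ell+1)$ rollouts. By Lemmas 2 and 3, the gain conditional on the pilot is
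$$p\,g,\qquad\text{where}\quad p=\eta\,w\det(L)^2\det(YY^\top)\ge0.\tag{6}$$
The rule is therefore safe provided that $g\ge0$ and that $\hat\beta$ always lies in the simplex.

Call the pilot *good* if $\|V-\hat V\|_{\max}\le\rho/2$. This has probability at least $1-2mNe^{-\ell\rho^2/2}$.

**Part (a).** In this part, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$.

If $n<2(2m+1)N$, use Algorithm 1. The claim follows from Proposition 2(a), since $\Gamma_n\le2$ and $\prod_k\min\{1,n\sigma_k^2\}\le n^m\det(YY^\top)$.

Otherwise put
$$u=n^{-1/2},\qquad \ell=\Big\lfloor\frac n{(2m+1)N}\Big\rfloor-1,\qquad \rho^2=\frac{2\log(8mN)}{\ell},$$
so that $\rho=O(u)$. Let $d$ maximize $\hat V_0d$ subject to $\alpha+d$ being a mixture and $\hat V_kd\ge-u$ for $k\ge1$. Set
$$g=\hat Vd+u\mathbf 1,\qquad L=(\hat Y\hat Y^\top+u^2I)^{-1/2}.$$
Then $g\ge0$, and linear programming duality gives $g_0=\Gamma_n(\hat V)$.

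We have $\|L\hat Y\|\le1$ and $\|L\|\le1/u$. On the support of $\mu$, the norms of $X-\hat V$, $X'-\hat V$ and $g-Xd$ are all $O(u)$. Every factor in (5) is thus $O(1)$, and $\|\Psi\|_\infty\le B_N$ for a constant $B_N$. Taking $\eta=\alpha_*/B_N$ keeps $\hat\beta$ in the simplex, so the rule is safe.

The pilot is good with probability at least $3/4$, and then $w\ge1/2$. On this event Weyl's inequality gives $\hat\sigma_k\le\sigma_k+O(u)$. Hence
$$\det(L)^2\det(YY^\top)=\prod_k\frac{\sigma_k^2}{\hat\sigma_k^2+u^2}=\Omega\Big(\prod_k\min\{1,n\sigma_k^2\}\Big).$$
On the same event, replacing $\hat V$ by $V$ changes the objective in (1) by at most $\rho\|\lambda\|_1$. That objective is always at least $u\|\lambda\|_1$, so $\Gamma_n(V)\le(1+\rho/u)\,g_0$. Substituting these bounds into (6) proves (a), since all other pilots contribute nonnegative gain. ∎

### D. Proof of Proposition 4

Use the two-stage rule with
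$$\delta=\frac\varepsilon5,\quad\eta=1-\delta,\quad\theta=\frac{\delta\alpha_*}{24m},\quad\rho=\frac{\theta\sigma}{4\sqrt{mN}},\quad\ell=\Big\lceil\frac{2\log(4mN/\delta)}{\rho^2}\Big\rceil .$$
This gives the stated budget. If $\hat\sigma_K<\sigma/2$, return $\alpha$. Otherwise put $L=(\hat Y\hat Y^\top)^{-1/2}$, and choose $d$ to maximize $\hat V_0d$ over mixtures $\alpha+d$ under the following constraints.

- For (a), require $\hat Vd\ge0$. Put $g=\hat Vd$.
- For (b), require $\hat V_0d\ge0$ and $\hat V_k(\alpha+d)\ge\tau_k$ for $k\ge1$, and return $\alpha$ if this is infeasible. Put $g_0=\hat V_0d$ and $g_k=\hat V_k(\alpha+d)-X_k\alpha$ for $k\ge1$.

**The output is a mixture.** The matrix $L\hat Y$ has orthonormal rows, and $\|L\|\le2/\sigma$. Let $X,X'$ be within $2\rho$ of $\hat V$ entrywise, and hence within $\theta\sigma/2$ in operator norm. Then $A$ and $A'$ are within $\theta$ of $L\hat Y$, so $\|AA'^\top-I\|\le3\theta$. Using $\|d\|\le2$ and $\|\alpha\|\le1$, we obtain in both cases
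$$|\det(AA'^\top)-1|\le6m\theta,\quad\|A'\|\le2,\quad\|\operatorname{adj}(AA'^\top)\|\le3,\quad\|L(g-Xd)\|\le3\theta.\tag{7}$$
By (5), $\|\Psi-d\|_\infty\le24m\theta=\delta\alpha_*$. If $t\in[0,1]$ is the mass of $\mu$, then $\hat\beta$ is within $\delta\alpha_*$ of $\delta\alpha+(1-\delta)(\alpha+td)$ in every entry. So $\hat\beta\ge0$, and its entries sum to one.

**Safety.** In case (a), safety follows from (6).

In case (b), apply Lemma 2 to $\det(AA'^\top)$ and use (7). This gives $w\det(L)^2\det(YY^\top)\le1+\delta$, so $0\le p\le1$ on every instance. Given the pilot, the expected $k$-th utility is
$$(1-p)V_k\alpha+p\,\hat V_k(\alpha+d),$$
which is at least $\tau_k$ whenever $\alpha$ is feasible. The expected reward gain is $p\hat V_0d\ge0$.

**Gain.** Suppose that $\sigma_K\ge\sigma$. The pilot is good with probability at least $1-\delta$. On that event $\hat\sigma_K\ge\sigma/2$ and $w\ge1-\delta$, and the determinant bound in (7) applies at $X=X'=V$. Hence $p\ge(1-\delta)^3$.

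Let $d^\star$ be an optimal step for the true problem, and put $y=(1-\delta)(V-\hat V)d^\star$. In case (b), also add $(V_k-\hat V_k)\alpha$ to $y_k$ for each $k\ge1$. Define
$$d'=(1-\delta)d^\star+\hat Y^\top L^2y .$$
The second term sums to zero and has norm at most $3\theta\le\delta\alpha_*$, so $\alpha+d'$ is a mixture.

In case (a), $\hat Vd'=(1-\delta)Vd^\star\ge0$. In case (b), $\hat V_0d'=(1-\delta)V_0d^\star\ge0$, and
$$\hat V_k(\alpha+d')=V_k(\alpha+(1-\delta)d^\star)\ge\tau_k\qquad(k\ge1).$$
In both cases $d'$ is feasible for the pilot's linear program, so $g_0\ge(1-\delta)V_0d^\star$. All other pilots contribute nonnegative reward gain. Therefore
$$G_0\ge(1-\delta)^5\,V_0d^\star\ge(1-\varepsilon)V_0d^\star .\qquad∎$$
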